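\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exm}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp Recovery Guarantees for LogSpecT: Optimal Rates of Graph Learning from Stationary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{LogSpecT} and its finite-sample version \textit{rLogSpecT} are convex models for learning a graph from stationary signals. Liu, Zhu and So proved that rLogSpecT with a suitable tolerance $\delta_n$ recovers the node degrees of the LogSpecT solutions with error $O(\sqrt{\delta_n})$. This is $O((\log n/n)^{1/4})$ for $n$ sub-Gaussian samples. In this paper, we show under a weaker hypothesis that the entire adjacency matrix is within $O(\delta_n)$ of the LogSpecT solution set. No uniqueness, rank or strict complementarity condition is needed. The order is exact for every covariance matrix, except in an explicit case where the error is zero. We also find the smallest admissible universal constant in the hypothesis on $\delta_n$. When LogSpecT has a unique solution, we show that the worst-case exponent drops from $1$ to exactly $2/3$ at the critical tolerance. Finally, we give an adaptive model whose expected error is $O(n^{-1/2})$ under a finite fourth moment, and a lower bound of the same order for all estimators.
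\end{abstract}

\section{Introduction}
Many data sets live on a network whose edges are not observed, so the network has to be inferred from measurements at its nodes. A common modeling assumption is stationarity, which makes the covariance matrix of the signal commute with the adjacency matrix. The spectral-template model \textit{SpecT} \cite{SMMR17} looks for a sparse graph with this property. Liu, Zhu and So \cite{LZS23} replaced its normalization constraint by a log barrier on the degrees. Their model \textit{LogSpecT} has a finite-sample version \textit{rLogSpecT}, which tolerates a commutator of size $\delta_n$ with the sample covariance matrix and is feasible for every $\delta_n>0$.

The main theorem of \cite{LZS23} compares the two models when $\delta_n$ dominates the covariance error. The optimal values then differ by $O(\delta_n)$ and the optimal degree vectors by $O(\sqrt{\delta_n})$. For the learned graph itself, that paper bounds the distance to a set of suboptimal solutions, and proves convergence to the optimal ones without a rate.

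The square root is lost in passing from function values to minimizers. Avoiding this loss takes some care. The noise perturbs the coefficient matrix of a redundant linear system and can change its rank, and neither the solutions nor the multipliers need be unique. This leads to the question studied here:
\begin{center}
\textit{How fast does the graph learned by rLogSpecT converge, which tolerances\\ produce this rate, and can any other method do better?}
\end{center}
As in \cite{LZS23}, we regard the graph as fixed and let the number of samples grow.

\subsection{Contributions}
Firstly, we prove that every solution of rLogSpecT lies within $O(\delta_n)$ of an exact solution of LogSpecT (Theorem~\ref{thm-main}). This doubles the exponent in \cite[Theorem 4.1]{LZS23} and extends the bound from degrees to edge weights. The theorem also gives matching lower bounds instance by instance, and the leading term of the gap between the optimal values.

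Secondly, we determine how small the tolerance may be. On $m$ nodes with barrier weight $\alpha$, it suffices that $\delta_n$ be $\sqrt2\alpha m$ times the covariance error. No smaller universal factor guarantees even consistency (Theorem~\ref{thm-star}). When LogSpecT has a unique solution, we find the worst-case rate throughout the transition to the critical tolerance (Theorem~\ref{thm-critical}).

Finally, we remove the dependence of the error on the tolerance. One further convex program, tuned by the output of rLogSpecT, has error at most a constant times the covariance error (Theorem~\ref{thm-adaptive}). It attains the rate $n^{-1/2}$ with no logarithm and no sub-Gaussian assumption. Theorem~\ref{thm-lower} gives a lower bound of this order for every estimator.

\subsection{Related Work}
The closest work is \cite{LZS23}, and we know of no later improvement of its guarantee. Bounds that are linear in the tolerance are available for spectral-template models with $\ell_1$ objectives \cite{SMMR17,NWM22}. Related error bounds cover hidden nodes \cite{NRB23} and fairness constraints \cite{NBR25}. These results impose rank conditions and do not treat the log barrier. A squared commutator penalty is used in \cite{SM20}.

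Several of our tools are classical. Like \cite{LZS23}, we use Hoffman's bound \cite{Hof52}. Combining it with monotonicity to get linear error bounds for a strongly convex function of a linear map is an idea of Luo and Tseng \cite{LT92}. See also \cite{Rob81,HG99} on the stability of polyhedral and degenerate systems. To use this idea here, we must control the multiplier of a constraint whose radius tends to zero. We do so with the standard Slater-type estimate and a scaling identity from the proof of \cite[Proposition 3.7]{LZS23}.

Our adaptive model is an exact penalty \cite{HM79} with an unsquared residual, as in the square-root lasso \cite{BCW11}. Penalty estimators for linear programs with estimated coefficients are studied in \cite{Vor25}. The statistical lower bound uses the two-point method \cite{Tsy09}.

\subsection{Notation}
We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|_F$, $\|\cdot\|$, $\|\cdot\|_{1,1}$ for the Frobenius, operator and entrywise $\ell_1$ norms. The coordinate vectors are $e_i$ and the all-one vector is $\one$. We put $\dist(\mathcal X,\mathcal Y)=\sup_{X\in\mathcal X}\inf_{Y\in\mathcal Y}\|X-Y\|_F$ and identify a point with a singleton. The commutator is $[X,Y]=XY-YX$. For symmetric $C$, we often use
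\[
\|[C,X]\|_F\le 2\|C\|\,\|X\|_F,\qquad \langle [C,X],Y\rangle=\langle X,[C,Y]\rangle .
\]

\section{Preliminaries}
Fix $m\ge3$ and $\alpha>0$. Weighted graphs on $m$ nodes are identified with the elements of
\[
\cS\coloneqq\{S\in\mathbb R^{m\times m}: S=S^\top,\ \diag(S)=0,\ S\ge0\}.
\]
Let $S^\natural\in\cS$ have no isolated node. A stationary signal on it has the form $x=h(S^\natural)w$. Here the filter $h$ is a real polynomial or an everywhere convergent real power series, $\mathbb E w=0$ and $\mathbb E ww^\top=I$. The covariance matrix $C_\infty=h(S^\natural)^2$ commutes with $S^\natural$. In deterministic statements, $C_n$ is an arbitrary symmetric matrix. In probabilistic ones, $C_n=\frac1n\sum_{k=1}^n x_kx_k^\top$ for i.i.d.\ copies $x_k$ of $x$.

Let $f(S)\coloneqq\|S\|_{1,1}-\alpha\one^\top\log(S\one)$, with value $+\infty$ if some degree is zero. For $\delta_n>0$, the models of \cite{LZS23} are
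\begin{align}
f^*&\coloneqq\min\{f(S): S\in\cS,\ [C_\infty,S]=0\},\tag{LogSpecT}\\
f_n^*&\coloneqq\min\{f(S): S\in\cS,\ \|[C_n,S]\|_F\le\delta_n\}.\tag{rLogSpecT}
\end{align}
Their solution sets $\cS_0^*$ and $\cS^{n,*}$ are nonempty and compact, because $f$ has compact sublevel sets on $\cS$ and small multiples of $S^\natural$ are feasible. Since $f$ is a strictly convex function of $S\one$, each model has a unique optimal degree vector. We call these vectors $d^*$ and $d_n^*$. The minimizers of $f$ over all of $\cS$ are the regular graphs
\[
\cR\coloneqq\{S\in\cS:S\one=\alpha\one\}.
\]
We will use the quantities
\begin{gather*}
\eta_n\coloneqq\|C_n-C_\infty\|,\qquad b\coloneqq\sqrt2\,\alpha m,\qquad \eps_n\coloneqq\delta_n+b\eta_n,\\
R\coloneqq\min_{S\in\cS_0^*}\|S\|_F,\qquad \tau_n\coloneqq\min_{S\in\cS_0^*}\|[C_n,S]\|_F .
\end{gather*}
The \emph{critical tolerance} $\tau_n$ is the least one that keeps some solution of LogSpecT feasible. Every $S\in\cS_0^*$ has $\|S\|_{1,1}=\alpha m$ (\cite[Proposition 3.7]{LZS23}, or Lemma~\ref{lem-kkt} below). It also has at least two edges, so $\|S\|_F^2<\|S\|_{1,1}^2/2$. Hence
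\begin{equation}\label{eq-tau}
\tau_n\le 2R\eta_n\qquad\text{and}\qquad 2R<b .
\end{equation}
Unless stated otherwise, constants depend only on $C_\infty$ and $\alpha$.

The guarantee that we improve is the following. Our proofs do not use it.

\begin{theorem}[{\cite[Theorem 4.1]{LZS23}}]\label{thm-old}
Let $\rho=\max\{f^*,\alpha m,\alpha m(\log\alpha-1)\}$ and $\delta_n\ge2\rho\eta_n$. Then $|f_n^*-f^*|=O(\delta_n)$, each point of $\cS^{n,*}$ is within $O(\delta_n)$ of an $O(\delta_n)$-suboptimal solution of LogSpecT,\footnote{This claim is printed in \cite{LZS23} without an instance-dependent factor. Its proof gives it with one, and one is needed: multiplying $C_\infty,C_n,\delta_n$ by a common positive number changes neither model.} and $\|d_n^*-d^*\|_2=O(\delta_n+\sqrt{\delta_n})$.
\end{theorem}

\section{Inconsistency at Small Tolerances and an Adaptive Model}
Although rLogSpecT is feasible for all $\delta_n>0$, its solutions can stay far from $\cS_0^*$ when $\delta_n<\tau_n$. Weighted stars show this.

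\begin{exm}\label{exm-star}
Let $u=e_1$, and let $v$ be a unit vector with $v_1=0$ and $v_2,\dots,v_m>0$. For $\eta\in(0,1]$, put
\[
A=uv^\top+vu^\top,\qquad B=uu^\top-vv^\top,\qquad C_\infty=2I+A,\qquad C_n=C_\infty+\eta B .
\]
Then $A$ is a star, and $C_\infty=h(A)^2$ for any polynomial $h$ that equals $\sqrt{2+t}$ at $t=-1,0,1$. The matrix $C_n$ is positive definite and $\eta_n=\eta$.
\end{exm}

\begin{theorem}\label{thm-star}
In Example~\ref{exm-star}, LogSpecT has a unique solution $S^*$, which is a multiple of $A$. Moreover, $2R=b/\one^\top v$ and $\tau_n=2R\eta_n$, and every feasible point $S$ of rLogSpecT satisfies
\[
\|S-S^*\|_F\ge R\,(1-\delta_n/\tau_n).
\]
\end{theorem}

\begin{remark}\label{rem-star}
If $\delta_n=K\eta_n$ with $K<2R$, the error in this example does not vanish as $\eta_n\to0$. Since $2R\to b$ as $v\to e_2$, every factor $K<b$ fails for some star on $m$ nodes.
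\end{remark}

The effect of the constraint on the solution can be measured from the output alone. For $S_n^*\in\cS^{n,*}$, define
\[
\lambda_n\coloneqq\frac{\alpha m-\|S_n^*\|_{1,1}}{\delta_n}=\frac{\one^\top(d^*-d_n^*)}{\delta_n}.
\]
This is the Lagrange multiplier of rLogSpecT. To describe its counterpart for LogSpecT, let $G(d)$ be the matrix with entries $1-\frac\alpha2(d_i^{-1}+d_j^{-1})$, and set
\[
\cM\coloneqq\{\Lambda=-\Lambda^\top:\ (G(d^*)+[C_\infty,\Lambda])_{ij}\ge0\ \text{ for all } i\ne j\},\qquad
\ell\coloneqq\min_{\Lambda\in\cM}\|\Lambda\|_F .
\]

\begin{proposition}\label{prop-mult}
The set $\cM$ is nonempty, and $\ell=0$ if and only if some element of $\cR$ commutes with $C_\infty$. There is $c_0>0$ such that, for all $C_n$, all $\delta_n>0$ and all $S_n^*\in\cS^{n,*}$,
\begin{enumerate}
\item[{\rm(i)}] $\lambda_n(\delta_n-\tau_n)\le f^*-f_n^*\le\ell\eps_n$,
\item[{\rm(ii)}] $\lambda_n\ge\max\{0,\ \ell-c_0\eps_n\}$,
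\item[{\rm(iii)}] $\lambda_n\delta_n/m\le\|d_n^*-d^*\|_2/\sqrt m\le\dist(S_n^*,\cS_0^*)\le c_0(\eps_n+\lambda_n\eta_n)$.
\end{enumerate}
\end{proposition}

Thus, when $\ell>0$, a generous tolerance causes a bias of order $\delta_n$, while a small one risks the failure in Theorem~\ref{thm-star}. On the other hand, (i) and (ii) show that $\lambda_n\to\ell$ whenever $\delta_n\to0$ and $\eta_n/\delta_n\to0$. We therefore propose to run rLogSpecT once with a generous tolerance, compute $\lambda_n$, and then solve
\begin{equation}\tag{aLogSpecT}
\min_{S\in\cS}\ f(S)+\beta_n\|[C_n,S]\|_F,\qquad \beta_n\coloneqq4\lambda_n+1 .
\end{equation}
We denote the solution set of this adaptive model by $\widetilde\cS^{n}$. Each $\widetilde S\in\widetilde\cS^n$ solves rLogSpecT with the data-driven tolerance $\|[C_n,\widetilde S]\|_F$, which may be zero.

\section{Recovery Guarantee of rLogSpecT}
Our main result gives the exact order of the error in the optimal value, the solutions and the degrees.

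\begin{theorem}\label{thm-main}
Fix $K>2R$; the choice $K=\sqrt2\alpha m$ is always allowed. There are $c_1,c_2,\bar\delta>0$, depending only on $C_\infty,\alpha,K$, such that $\delta_n\ge K\|C_n-C_\infty\|$ implies
\begin{enumerate}
\item[{\rm(i)}] $0\le f^*-f_n^*\le c_1\delta_n$ and $|f^*-f_n^*-\ell\delta_n|\le\ell b\eta_n+c_1\delta_n^2$,
\item[{\rm(ii)}] $\dist(\cS^{n,*},\cS_0^*)\le c_1\delta_n$,
\item[{\rm(iii)}] $\|d_n^*-d^*\|_2\le c_1\delta_n$.
\end{enumerate}
If in addition $\delta_n\le\bar\delta$, then the following converses hold.
\begin{enumerate}
\item[{\rm(iv)}] If no element of $\cR$ commutes with $C_\infty$, then $f^*-f_n^*\ge c_2\delta_n$ and $\|d_n^*-d^*\|_2\ge c_2\delta_n$. Otherwise both quantities are zero.
\item[{\rm(v)}] If some element of $\cR$ does not commute with $C_\infty$, then $\dist(\cS^{n,*},\cS_0^*)\ge c_2\delta_n$. Otherwise this distance is zero.
\end{enumerate}
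\end{theorem}

\begin{remark}
Since $2R<b<2\alpha m\le2\rho$, the hypothesis is weaker than that of Theorem~\ref{thm-old}. By Remark~\ref{rem-star}, $b$ is the smallest factor that works for all graphs on $m$ nodes. Theorem~\ref{thm-old} combined with Hoffman's bound would give only $O(\sqrt{\delta_n})$ in {\rm(ii)}. We avoid the square root by comparing the optimality conditions of the two models, in the primal and dual variables together (Lemma~\ref{lem-eb}).
\end{remark}

Next we let the tolerance approach its critical value. We read $1/0$ as $+\infty$.

\begin{theorem}\label{thm-critical}
Suppose that $\cS_0^*=\{S^*\}$. There is $c>0$ such that, whenever $\delta_n\ge\tau_n$,
\[
\dist(\cS^{n,*},S^*)\le c\,\min\Big\{\frac{\eps_n}{\sqrt{\theta_n}},\ \eps_n^{2/3}\Big\},\qquad\text{where }\ \theta_n\coloneqq1-\frac{\tau_n}{\delta_n}.
\]
In Example~\ref{exm-star} with $v_2,\dots,v_m$ not all equal, the reverse inequality holds with another positive constant, for all sufficiently small $\eta$ and all $\delta_n\in[\tau_n,2\tau_n]$.
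\end{theorem}

In particular, Theorem~\ref{thm-main} is false for $K=2R$. For these stars and $\delta_n=K\eta_n$, the error has order $1$, $\eta_n^{2/3}$ or $\eta_n$ according as $K<2R$, $K=2R$ or $K>2R$.

The constants above involve Hoffman constants. If the linear constraints already determine $S^\natural$ up to scale, there is an explicit bound on the direction of the solution, and it holds for every tolerance. Let
\[
\nu\coloneqq\min\{\|[C_\infty,X]\|_F: X=X^\top,\ \diag(X)=0,\ \langle X,S^\natural\rangle=0,\ \|X\|_F=1\},
\]
and let $\omega$ be the geometric mean of the degrees of $S^\natural$ divided by their arithmetic mean.

\begin{proposition}\label{prop-explicit}
Suppose that $\nu>0$. For every $C_n$, every $\delta_n>0$ and every $S_n^*\in\cS^{n,*}$, the angle $\phi$ between $S_n^*$ and $S^\natural$ satisfies
\[
\sin\phi\le\frac1\nu\Big(2\eta_n+\frac{3}{\alpha\omega}\max\{\delta_n,\tau_n\}\Big).
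\]
Moreover, $\dist(\alpha mS_n^*/\|S_n^*\|_{1,1},\,\cS_0^*)\le\alpha m(m+1)\sin\phi$.
\end{proposition}

We close this section with the statistical setting of \cite{LZS23}. If $w$ is sub-Gaussian, there is $L_0>0$, depending on the law of $x$, such that $\eta_n\le L_0\sqrt{\log n/n}$ with probability $1-O(1/n)$ \cite[Lemma 4.7]{LZS23}. Theorem~\ref{thm-main} with $K=b$ gives the following at once.

\begin{corollary}\label{cor-subg}
Let $w$ be sub-Gaussian and $\delta_n=L\sqrt{\log n/n}$ with fixed $L\ge bL_0$. With probability $1-O(1/n)$, the quantities $f^*-f_n^*$, $\dist(\cS^{n,*},\cS_0^*)$ and $\|d_n^*-d^*\|_2$ are all $O(\sqrt{\log n/n})$.
\end{corollary}

\section{Recovery Guarantee of aLogSpecT and Its Optimality}
For the adaptive model, the initial tolerance only has to lie in a wide range. It does not appear in the error bound.

\begin{theorem}\label{thm-adaptive}
There are $c,\bar\delta>0$ such that, if $b\eta_n\le\delta_n\le\bar\delta$, then every $\widetilde S\in\widetilde\cS^n$ satisfies
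\[
\dist(\widetilde S,\cS_0^*)+|f(\widetilde S)-f^*|\le c\,\|C_n-C_\infty\| .
\]
\end{theorem}

\begin{corollary}\label{cor-adaptive}
If $\mathbb E\|x\|_2^4<\infty$ and $\delta_n=n^{-1/4}$, then $\mathbb E\dist(\widetilde\cS^n,\cS_0^*)=O(n^{-1/2})$.
\end{corollary}

\begin{remark}
Some input besides $C_n$, such as $\delta_n$, is necessary. Suppose a rule using only $C_n$ had error at most $c(C_\infty)\eta_n$ on every instance. Give it $C_n=I+\eta A$, with $A$ from Example~\ref{exm-star}. This matrix is itself a valid covariance matrix, so the rule must return the star $S^*$ for every $\eta\in(0,1]$. But for $C_\infty=I$ the solution set is $\cR$, and $S^*\notin\cR$. Letting $\eta\to0$ gives a contradiction.
\end{remark}

The next theorem bounds the accuracy of any estimator near any given graph. Its hypothesis holds for all graphs when $h(t)=\exp(at)$ with $a\neq0$.

\begin{theorem}\label{thm-lower}
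Suppose that $h^2$ is positive and injective on an open subset of $\mathbb R$ containing the spectrum of $S^\natural$. Then there are $A\in\cS$ and $c,c',t_0>0$, depending only on $S^\natural,h,\alpha$, with the following property. Let $C^{(t)}=h(S^\natural+tA)^2$, let $\mathcal O_t$ be the solution set of LogSpecT with covariance $C^{(t)}$, and let $\mathbb P_t$ be the law of $n$ independent $\mathcal N(0,C^{(t)})$ samples. For every $n$, every estimator $\widehat S$ and every $t\in(0,t_0]$,
\[
\max_{s\in\{0,t\}}\mathbb P_s\big(\dist(\widehat S,\mathcal O_s)\ge ct\big)\ge\tfrac14\exp(-c'nt^2).
\]
\end{theorem}

\begin{remark}
Taking $t=n^{-1/2}$ shows that no estimator has expected error $o(n^{-1/2})$ uniformly near $S^\natural$. Taking $t^2=\log n/(2c'n)$ shows that an error of order $\sqrt{\log n/n}$ is unavoidable, in the same sense, at the confidence level of Corollary~\ref{cor-subg}. The constants in Corollaries~\ref{cor-subg} and~\ref{cor-adaptive} are for a fixed instance. When $\nu>0$, Proposition~\ref{prop-explicit} with $\delta_n=n^{-1/2}$ gives the rate $n^{-1/2}$ uniformly in small $t$, because $\nu$ and $\omega$ are continuous in $t$.
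\end{remark}

\section{Conclusion}
We have determined the order of the recovery error of rLogSpecT, found the least tolerance that supports it, and given an adaptive model that attains the rate $n^{-1/2}$. Two questions remain open here. One is how the constants grow with $m$ on natural families of graphs. The other is the worst-case exponent at the critical tolerance when LogSpecT has more than one solution.

\newpage
\section*{\LARGE Appendix}
\appendix

\section{Proof of Theorem \ref{thm-star}}
We first describe the graphs that commute with a star.

\begin{lemma}\label{lem-star}
Let $u=e_1$, let $v\ge0$ be a unit vector with $v_1=0$, and let $A=uv^\top+vu^\top$. If $S\in\cS$ commutes with $A$, then there is $\gamma\ge0$ such that $Se_i=\gamma Ae_i$ for $i=1$ and for every $i$ with $v_i>0$.
\end{lemma}
\begin{proof}
Put $\gamma=v^\top Su$. Since $u^\top Su=0$, we have $Sv=SAu=ASu=\gamma u$. Then $Su=SAv=ASv=\gamma v$, which is the case $i=1$. Now let $v_i>0$. As $S$ and $v$ are nonnegative, $Sv=\gamma u$ forces $S_{ji}=0$ for all $j\neq1$. Hence $Se_i=S_{1i}u=\gamma v_iu=\gamma Ae_i$.
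\end{proof}

By the lemma, the feasible points of LogSpecT in Example~\ref{exm-star} are the nonnegative multiples of $A$. Since solutions have $\|S\|_{1,1}=\alpha m$, the only one is $S^*=sA$ with $s=\alpha m/(2\one^\top v)$. Thus $R=\sqrt2s$ and $2R=b/\one^\top v$.

Let $W=uv^\top-vu^\top$. Since $u$ and $v$ are orthonormal,
\[
[B,A]=2W,\qquad [A,W]=-2B,\qquad [B,W]=2A .
\]
Therefore $[C_n,S^*]=2\eta sW$ and $\tau_n=2\sqrt2\eta s=2R\eta$. For $S\in\cS$,
\[
\langle W,[C_n,S]\rangle=\langle-2B+2\eta A,S\rangle=2v^\top Sv+2\eta\langle A,S\rangle\ge2\eta\langle A,S\rangle .
\]
Multiply by $2\eta s$ and use $\langle S^*,S\rangle\ge R^2-R\|S-S^*\|_F$. This gives
\begin{equation}\label{eq-star}
\langle[C_n,S^*],[C_n,S]\rangle\ge\tau_n^2\big(1-\|S-S^*\|_F/R\big).
\end{equation}
If $S$ is feasible for rLogSpecT, the left side is at most $\tau_n\delta_n$, and the theorem follows. \qed

\section{Proofs of Properties of the Models}
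\subsection{KKT pairs}
Let $\cB\coloneqq\{S\in\cS:\|S\|_{1,1}\le\alpha m\}$. By symmetry and nonnegativity, all $S,S'\in\cB$ satisfy
\begin{equation}\label{eq-basic}
(S\one)_i\le\frac{\alpha m}2,\qquad\|S\|_F\le\frac b2,\qquad\|S-S'\|_F\le\alpha m,\qquad\|[C_n-C_\infty,S]\|_F\le b\eta_n .
\end{equation}
On $\cS$ we have $f(S)=\varphi(S\one)$, where $\varphi(d)=\sum_i(d_i-\alpha\log d_i)$. Also,
\[
G(d)=\tfrac12\big(\nabla\varphi(d)\one^\top+\one\nabla\varphi(d)^\top\big),
\]
so $\langle G(d),X\rangle=\nabla\varphi(d)^\top X\one$ for symmetric $X$. Thus $G(S\one)$ is the gradient of $S\mapsto\varphi(S\one)$ on symmetric matrices. On $(0,\alpha m/2]^m$ we have $\nabla^2\varphi\succeq2\sigma I$, where $\sigma\coloneqq2/(\alpha m^2)$.

The following notion covers the Karush--Kuhn--Tucker (KKT) conditions of all three models.

\begin{definition}
Let $C$ be symmetric. Let $S\in\cS$ have positive degrees, let $\Lambda$ be skew-symmetric, and put $N=G(S\one)+[C,\Lambda]$. We call $(S,\Lambda)$ a KKT pair for $C$ if
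\[
N_{ij}\ge0\ \ (i\neq j),\qquad\langle N,S\rangle=0,\qquad\langle\Lambda,[C,S]\rangle=\|\Lambda\|_F\|[C,S]\|_F .
\]
\end{definition}

The first two conditions say that $S$ minimizes $\langle N,\cdot\rangle$ over the cone $\cS$.

\begin{lemma}\label{lem-kkt}
Every KKT pair $(S,\Lambda)$ for $C$ satisfies
\begin{gather}
\|S\|_{1,1}=\alpha m-\|\Lambda\|_F\|[C,S]\|_F,\label{eq-mass}\\
f(S')\ge f(S)+\langle\Lambda,[C,S-S']\rangle\qquad\text{for all }S'\in\cS.\label{eq-growth}
\end{gather}
In particular, $S\in\cB$. If $S'\in\cB$, then $\sigma\|S'\one-S\one\|_2^2$ may be added to the right side of \eqref{eq-growth}. Furthermore:
\begin{enumerate}
\item[{\rm(a)}] $\cM\ne\emptyset$, and every element of $\cS_0^*\times\cM$ is a KKT pair for $C_\infty$.
\item[{\rm(b)}] If $S_n^*\in\cS^{n,*}$ and $\Lambda_n\coloneqq\lambda_n[C_n,S_n^*]/\delta_n$, then $(S_n^*,\Lambda_n)$ is a KKT pair for $C_n$ and $\|\Lambda_n\|_F=\lambda_n$. If $\lambda_n>0$, then $\|[C_n,S_n^*]\|_F=\delta_n$.
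\item[{\rm(c)}] Each $\widetilde S\in\widetilde\cS^n$ belongs to a KKT pair $(\widetilde S,\Lambda)$ for $C_n$ with $\|\Lambda\|_F\le\beta_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\langle G(S\one),S\rangle=\|S\|_{1,1}-\alpha m$, so \eqref{eq-mass} restates $\langle N,S\rangle=0$. Next,
\[
\langle G(S\one),S'-S\rangle=\langle N,S'\rangle+\langle\Lambda,[C,S-S']\rangle\qquad\text{and}\qquad\langle N,S'\rangle\ge0.
\]
Convexity of $\varphi$ now gives \eqref{eq-growth}, and the Hessian bound gives the additional term.

(a) The constraints of LogSpecT are polyhedral, so any solution $S^*$ has a Lagrange multiplier $\Lambda$ for the skew-symmetric constraint $[C_\infty,S]=0$. Then $(S^*,\Lambda)$ is a KKT pair. Hence $\Lambda\in\cM$, and $\one^\top d^*=\alpha m$ by \eqref{eq-mass}. For any $(S,\Lambda)\in\cS_0^*\times\cM$, it follows that $\langle N,S\rangle=\one^\top d^*-\alpha m=0$. The other two conditions are immediate.

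(b) A small multiple of $\one\one^\top-I$ is a Slater point. Hence the constraint $\|[C_n,S]\|_F^2\le\delta_n^2$ has a multiplier $\mu\ge0$, which is zero unless the constraint is active. The matrix $\Lambda=2\mu[C_n,S_n^*]$ forms a KKT pair with $S_n^*$. By \eqref{eq-mass}, $\alpha m-\|S_n^*\|_{1,1}=\|\Lambda\|_F\delta_n$. So $\|\Lambda\|_F=\lambda_n$ and $\Lambda=\Lambda_n$.

(c) By the subdifferential sum and chain rules, the first two conditions hold for a skew-symmetric subgradient $\Lambda$ of $\beta_n\|\cdot\|_F$ at $[C_n,\widetilde S]$. Such a subgradient satisfies $\|\Lambda\|_F\le\beta_n$ and $\langle\Lambda,[C_n,\widetilde S]\rangle=\beta_n\|[C_n,\widetilde S]\|_F$. The third condition follows by the Cauchy--Schwarz inequality.
\end{proof}

Applying \eqref{eq-growth} to a pair from (a) with $\|\Lambda\|_F=\ell$, we obtain
\begin{equation}\label{eq-exact}
f(S)\ge f^*-\ell\,\|[C_\infty,S]\|_F\qquad\text{for all }S\in\cS .
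\end{equation}

\subsection{A primal--dual error bound}
\begin{lemma}[{Hoffman \cite{Hof52}}]\label{lem-hoffman}
If $P=\{y:My\le a\}$ is a nonempty polyhedron, there is $H>0$ such that $\dist(y,P)\le H\|(My-a)_+\|_2$ for all $y$.
\end{lemma}

We apply this to the polyhedra $\cS_0^*=\{S\in\cS:[C_\infty,S]=0,\ S\one=d^*\}$ and $\cM$. We obtain a constant $H>0$ such that
\begin{align}
\dist(S,\cS_0^*)&\le H\big(\|[C_\infty,S]\|_F+\|S\one-d^*\|_2\big),\label{eq-H1}\\
\dist(\Lambda,\cM)&\le H\,\|G(d^*)+[C_\infty,\Lambda]-N\|_F\label{eq-H2}
\end{align}
for all $S\in\cS$, all skew-symmetric $\Lambda$, and all $N$ with nonnegative off-diagonal entries.

\begin{lemma}\label{lem-eb}
There is $\kappa>0$ with the following property. Let $C_n$ be any symmetric matrix, let $(S,\Lambda)$ be a KKT pair for $C_n$, and put $t=\|[C_\infty,S]\|_F+2\eta_n\|\Lambda\|_F$. Then
\[
\dist(S,\cS_0^*)\le\kappa t\qquad\text{and}\qquad\|\Lambda\|_F\ge\ell-\kappa t .
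\]
\end{lemma}
\begin{proof}
Let $\bar S$ and $\bar\Lambda$ be the projections of $S$ onto $\cS_0^*$ and of $\Lambda$ onto $\cM$. Put
\begin{gather*}
\Delta=\|S-\bar S\|_F+\|\Lambda-\bar\Lambda\|_F,\qquad d=S\one,\qquad q=d-d^*,\\
p=\nabla\varphi(d)-\nabla\varphi(d^*),\qquad Q=p^\top q .
\end{gather*}
Note that $p_i=\alpha q_i/(d_id_i^*)$, so each $p_iq_i$ is nonnegative.

\emph{Step 1: bounding $Q$ by $\Delta$.} Let $N=G(d)+[C_n,\Lambda]$ and $\bar N=G(d^*)+[C_\infty,\bar\Lambda]$. By Lemma~\ref{lem-kkt}(a), $(\bar S,\bar\Lambda)$ is a KKT pair for $C_\infty$. Hence
\[
\langle N-\bar N,S-\bar S\rangle=-\langle N,\bar S\rangle-\langle\bar N,S\rangle\le0 .
\]
Since $[C_\infty,\bar S]=0$, the left side equals
\[
Q+\langle\Lambda-\bar\Lambda,[C_\infty,S]\rangle+\langle[C_n-C_\infty,\Lambda],S-\bar S\rangle .
\]
It follows that $Q\le t\Delta$.

\emph{Step 2: bounding $\Delta$ by $Q$.} We have
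\[
\|G(d^*)+[C_\infty,\Lambda]-N\|_F\le\sqrt m\|p\|_2+2\eta_n\|\Lambda\|_F .
\]
So \eqref{eq-H1} and \eqref{eq-H2} give $\Delta\le H(\|q\|_2+\sqrt m\|p\|_2+t)$. As $S,\bar S\in\cB$, the Hessian bound gives $\|q\|_2^2\le Q/(2\sigma)$.

To bound $p$, let $d_{\min}=\min_id_i^*$. If $d_i\le d_i^*/2$, then $|q_i|\ge d_{\min}/2$, so $|p_i|\le2p_iq_i/d_{\min}$. Otherwise, $p_i^2=\alpha p_iq_i/(d_id_i^*)\le2\alpha p_iq_i/d_{\min}^2$. Summing over the two groups of indices gives $\|p\|_2\le(2Q+\sqrt{2\alpha Q})/d_{\min}$. Hence there is a constant $a>0$ such that
\[
\Delta\le a\big(Q+\sqrt Q+t\big).
\]

\emph{Step 3: conclusion.} Suppose that $t\le1/(4a)$. The two steps give
\[
\Delta\le at\Delta+a\sqrt{t\Delta}+at\le\frac\Delta4+\Big(\frac\Delta4+a^2t\Big)+at .
\]
Thus $\Delta\le2(a^2+a)t$. This yields both claims, since $\|\bar\Lambda\|_F\ge\ell$. If $t>1/(4a)$, then $\dist(S,\cS_0^*)\le\alpha m\le4a\alpha mt$ by \eqref{eq-basic}, and $\ell-4a\ell t\le0$. So $\kappa=\max\{2a^2+2a,\,4a\alpha m,\,4a\ell\}$ works in both cases.
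\end{proof}

\subsection{Proof of Proposition \ref{prop-mult}}
Lemma~\ref{lem-kkt}(a) shows that $\cM\neq\emptyset$. If $\ell=0$, then \eqref{eq-exact} shows that the elements of $\cS_0^*$ minimize $f$ over $\cS$, so they lie in $\cR$. Conversely, if an element of $\cR$ commutes with $C_\infty$, then $d^*=\alpha\one$. In that case $G(d^*)=0$ and $0\in\cM$.

Let $(S_n^*,\Lambda_n)$ be as in Lemma~\ref{lem-kkt}(b). By \eqref{eq-growth},
\begin{equation}\label{eq-slack}
f(S')\ge f_n^*+\lambda_n\big(\delta_n-\|[C_n,S']\|_F\big)\qquad\text{for all }S'\in\cS .
\end{equation}
Taking $S'\in\cS_0^*$ that attains $\tau_n$ gives the first inequality in (i). By \eqref{eq-basic}, $\|[C_\infty,S_n^*]\|_F\le\eps_n$, so \eqref{eq-exact} gives the second.

For this pair, the quantity $t$ in Lemma~\ref{lem-eb} is at most $\eps_n+2\lambda_n\eta_n$. Let $c_0=2\kappa(1+\ell/b)$. The last inequality in (iii) follows from that lemma. For (ii), we have $\lambda_n=\|\Lambda_n\|_F\ge0$, and we may assume that $\lambda_n<\ell$. Then $t\le(1+2\ell/b)\eps_n$, so $\lambda_n\ge\ell-c_0\eps_n$. Finally, every $S^*\in\cS_0^*$ satisfies
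\[
\lambda_n\delta_n=\one^\top(d^*-d_n^*)\le\sqrt m\,\|d^*-d_n^*\|_2\le m\,\|S^*-S_n^*\|_F ,
\]
which gives the rest of (iii). \qed

\section{Proof of Theorem \ref{thm-main}}
Put $\theta=1-2R/K>0$. By \eqref{eq-tau} and the hypothesis,
\[
\delta_n-\tau_n\ge\theta\delta_n\qquad\text{and}\qquad\eps_n\le(1+b/K)\delta_n .
\]
Proposition~\ref{prop-mult}(i) therefore gives $0\le f^*-f_n^*\le\ell(1+b/K)\delta_n$, and also
\begin{equation}\label{eq-lam-up}
\lambda_n\le\bar\lambda\coloneqq\ell(1+b/K)/\theta .
\end{equation}
Inserting \eqref{eq-lam-up} in Proposition~\ref{prop-mult}(iii) proves (ii) and (iii). Parts (i) and (ii) of that proposition also give
\[
\ell\delta_n+\ell b\eta_n\ge f^*-f_n^*\ge(\ell-c_0\eps_n)(\delta_n-\tau_n)\ge\ell\delta_n-\ell b\eta_n-c_0\eps_n\delta_n ,
\]
which completes (i).

We turn to the converses. By Proposition~\ref{prop-mult}(ii), we can choose $\bar\delta$ so that
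\begin{equation}\label{eq-lam-low}
\lambda_n\ge\ell/2\qquad\text{whenever }K\eta_n\le\delta_n\le\bar\delta .
\end{equation}
Suppose first that $\ell>0$, so that no element of $\cR$ commutes with $C_\infty$. Proposition~\ref{prop-mult}(i) and (iii) yield
\[
f^*-f_n^*\ge\frac{\ell\theta}2\,\delta_n,\qquad\|d_n^*-d^*\|_2\ge\frac{\ell}{2\sqrt m}\,\delta_n,\qquad\dist(\cS^{n,*},\cS_0^*)\ge\frac{\ell}{2m}\,\delta_n .
\]
This proves (iv) and (v) in this case.

Now suppose that $\ell=0$, so that $\cS_0^*=\{S\in\cR:[C_\infty,S]=0\}$. Let $S^*\in\cS_0^*$ attain $\tau_n$. It is feasible for rLogSpecT, so $\cS^{n,*}$ consists of all feasible elements of $\cR$. Hence $f_n^*=f^*$ and $d_n^*=d^*$, which proves (iv). If all of $\cR$ commutes with $C_\infty$, then $\cS^{n,*}\subseteq\cR=\cS_0^*$ and the distance is zero.

Otherwise, fix $T\in\cR$ with $a\coloneqq\|[C_\infty,T]\|_F>0$. Decrease $\bar\delta$ so that $b\eta_n\le a$ and $t\coloneqq\theta\delta_n/(2a)\le1$. Then $S_t=(1-t)S^*+tT$ lies in $\cR$, and
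\[
\|[C_n,S_t]\|_F\le(1-\theta)\delta_n+2at=\delta_n .
\]
So $S_t\in\cS^{n,*}$. For every $S\in\cS_0^*$,
\[
\theta\delta_n/2=ta=\|[C_\infty,S_t-S]\|_F\le2\|C_\infty\|\,\|S_t-S\|_F ,
\]
which proves (v). \qed

\section{Proof of Theorem \ref{thm-critical} \& Proposition \ref{prop-explicit}}
Throughout this section, $\cS_0^*=\{S^*\}$ and $S_n^*\in\cS^{n,*}$. Put
\[
D=\|S_n^*-S^*\|_F\le\alpha m,\qquad z=\|[C_n,S_n^*-S^*]\|_F .
\]
By \eqref{eq-exact},
\begin{equation}\label{eq-z}
f^*-f_n^*\le\ell\,\|[C_\infty,S_n^*-S^*]\|_F\le\ell(z+2\eta_nD).
\end{equation}

\subsection{The upper bound in Theorem \ref{thm-critical}}
Let $\mu=\sigma/(4H^2)$ and $M=\max\{2c_0,\,2H,\,4\ell/(\mu b)\}$. Since $\theta_n\le1$ and $D\le\alpha m$, the claim is clear if $\eps_n\ge1$. It is also clear if $\eps_n<1$ and $D\le M\eps_n$. So assume that $D>M\eps_n$. Proposition~\ref{prop-mult}(iii), inequality \eqref{eq-H1} and the bound $\eta_n\le\eps_n/b$ give, respectively,
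\begin{equation}\label{eq-three}
\lambda_n\eta_n\ge\frac D{2c_0},\qquad\|d_n^*-d^*\|_2\ge\frac D{2H},\qquad2\ell\eta_nD\le\frac\mu2D^2 .
\end{equation}
In particular $\lambda_n>0$, so $\|[C_n,S_n^*]\|_F=\delta_n$. Expanding $z^2$ and using $\delta_n^2-\tau_n^2\ge\theta_n\delta_n^2$, we get
\[
\langle\Lambda_n,[C_n,S_n^*-S^*]\rangle=\frac{\lambda_n}{2\delta_n}\big(\delta_n^2-\tau_n^2+z^2\big)\ge\frac{\lambda_n\delta_n\theta_n}2+\frac{\lambda_nz^2}{2\delta_n}.
\]
Apply the strengthened form of \eqref{eq-growth} to $(S_n^*,\Lambda_n)$ with $S'=S^*$. Together with \eqref{eq-z} and \eqref{eq-three}, it gives
\[
\mu D^2+\frac{\lambda_n\delta_n\theta_n}2+\frac{\lambda_nz^2}{2\delta_n}\le f^*-f_n^*\le\ell z+\frac\mu2D^2\le\frac{\lambda_nz^2}{2\delta_n}+\frac{\ell^2\delta_n}{2\lambda_n}+\frac\mu2D^2 .
\]
Hence $\mu D^2+\lambda_n\delta_n\theta_n\le\ell^2\delta_n/\lambda_n$. Thus $\lambda_n\sqrt{\theta_n}\le\ell$ and $\mu D^2\lambda_n\le\ell^2\delta_n$. The first inequality in \eqref{eq-three} turns these into
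\[
D\sqrt{\theta_n}\le2c_0\ell\,\eta_n\qquad\text{and}\qquad\mu D^3\le2c_0\ell^2\,\delta_n\eta_n .
\]
Since $\delta_n\le\eps_n$ and $\eta_n\le\eps_n/b$, the upper bound follows. \qed

\subsection{The lower bound in Theorem \ref{thm-critical}}
Here $2R\eta=\tau_n\le\delta_n\le4R\eta$, so $\delta_n$ and $\eps_n$ are both comparable to $\eta$. Put $\zeta=\theta_n+D+\eta^{2/3}$, which is positive and at most $\alpha m+2$. By \eqref{eq-star},
\[
z^2\le\delta_n^2+\tau_n^2-2\tau_n^2(1-D/R)\le2\delta_n^2(\theta_n+D/R).
\]
With \eqref{eq-z} and $D\le\alpha m$, this gives a constant $c_3>0$ such that
\begin{equation}\label{eq-gain}
f^*-f_n^*\le c_3\,\eta\sqrt\zeta .
\end{equation}

Next we find a descent direction that changes the norm of the commutator only to second order. Define $g\in\mathbb R^m$ by $g_1=0$ and $g_i=G(d^*)_{1i}$ for $i\ge2$. The leaf degrees $d_i^*=sv_i$ are not all equal, so $g\neq0$. Also,
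\[
2s\,g^\top v=\langle G(d^*),S^*\rangle=\one^\top d^*-\alpha m=0 .
\]
Thus $y=-g/\|g\|_2$ is a unit vector orthogonal to $u$ and $v$. The matrix $X=uy^\top+yu^\top$ is supported on the edges of the star, and $\langle G(d^*),X\rangle=-2\|g\|_2$. Hence there is $r_0>0$, independent of $\eta$, such that
\[
S^*+rX\in\cS\quad\text{and}\quad f(S^*+rX)\le f^*-\|g\|_2\,r\qquad\text{for }0\le r\le r_0 .
\]
Moreover, $[C_n,X]=(v+\eta u)y^\top-y(v+\eta u)^\top$. This matrix is orthogonal to $[C_n,S^*]=2\eta sW$, and its squared norm is $2(1+\eta^2)\le4$. Therefore
\[
\|[C_n,S^*+rX]\|_F\le\sqrt{\tau_n^2+4r^2}\le\delta_n+2r^2/\tau_n .
\]
Taking $S'=S^*+rX$ in \eqref{eq-slack} and using \eqref{eq-gain}, we obtain
\[
2\lambda_nr^2/\tau_n\ge\|g\|_2\,r-c_3\eta\sqrt\zeta .
\]
Choose $r=2c_3\eta\sqrt\zeta/\|g\|_2$, which is at most $r_0$ for small $\eta$. Then
\[
\lambda_n\ge\frac{\tau_n\|g\|_2}{4r}=\frac{R\|g\|_2^2}{4c_3\sqrt\zeta}.
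\]
By Proposition~\ref{prop-mult}(iii), $D\ge\lambda_n\delta_n/m\ge c_4\eta/\sqrt\zeta$ for a constant $c_4>0$. If $D\ge\eta^{2/3}$, we are done. Otherwise $\zeta\le3\max\{\theta_n,\eta^{2/3}\}$, and so $D\ge(c_4/\sqrt3)\min\{\eta/\sqrt{\theta_n},\eta^{2/3}\}$. \qed

\subsection{Proof of Proposition \ref{prop-explicit}}
Since $\nu>0$, the unique solution of LogSpecT is $S^*=\alpha mS^\natural/\|S^\natural\|_{1,1}$. Its degrees have geometric mean $\alpha\omega$. Let $t=\delta_n/\max\{\delta_n,\tau_n\}\le1$. Then $tS^*$ is feasible for rLogSpecT. The AM--GM inequality and $\|S_n^*\|_{1,1}\le m\|S_n^*\|_F$ give
\[
-\alpha m\log\|S_n^*\|_F\le f(S_n^*)\le f(tS^*)=\alpha m\big(t-\log(t\alpha\omega)\big).
\]
Hence $\|S_n^*\|_F\ge t\alpha\omega/3$. Applying the definition of $\nu$ to the component of $S_n^*$ orthogonal to $S^\natural$ gives
\[
\nu\|S_n^*\|_F\sin\phi\le\|[C_\infty,S_n^*]\|_F\le\delta_n+2\eta_n\|S_n^*\|_F .
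\]
Dividing by $\nu\|S_n^*\|_F$ proves the first claim.

For the second, write $\alpha mS_n^*/\|S_n^*\|_{1,1}=\gamma S^*+Y$ with $\langle Y,S^*\rangle=0$. Then $\|Y\|_F\le\alpha m\sin\phi$. Summing all entries gives $|1-\gamma|\alpha m=|\one^\top Y\one|\le m\|Y\|_F$. So the distance to $S^*$ is at most $|1-\gamma|\,\|S^*\|_F+\|Y\|_F\le(m+1)\|Y\|_F$. \qed

\section{Proofs for aLogSpecT and the Statistical Lower Bound}
\subsection{Proof of Theorem \ref{thm-adaptive}}
Use \eqref{eq-lam-up} and \eqref{eq-lam-low} with $K=b$. They give $2\ell+1\le\beta_n\le4\bar\lambda+1$. Let $(\widetilde S,\Lambda)$ be the KKT pair from Lemma~\ref{lem-kkt}(c), and put $r=\|[C_n,\widetilde S]\|_F$. Since $\widetilde S\in\cB$, we have $\|[C_\infty,\widetilde S]\|_F\le r+b\eta_n$. Use \eqref{eq-exact}, and compare the penalized objective at $\widetilde S$ with its value at a point of $\cS_0^*$. This gives
\[
f^*-\ell(r+b\eta_n)\le f(\widetilde S)\le f^*+\beta_n(b\eta_n-r).
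\]
Consequently,
\[
r\le\frac{\beta_n+\ell}{\beta_n-\ell}\,b\eta_n\le3b\eta_n\qquad\text{and}\qquad-4\ell b\eta_n\le f(\widetilde S)-f^*\le\beta_nb\eta_n .
\]
Finally, Lemma~\ref{lem-eb} gives $\dist(\widetilde S,\cS_0^*)\le\kappa(4b+2\beta_n)\eta_n$. \qed

\subsection{Proof of Corollary \ref{cor-adaptive}}
Let $M_4=\mathbb E\|x\|_2^4$. By independence, $\mathbb E\eta_n^2\le\mathbb E\|C_n-C_\infty\|_F^2\le M_4/n$. Markov's inequality gives $\mathbb P(b\eta_n>n^{-1/4})\le b^2M_4/\sqrt n$. The distance never exceeds $\alpha m$, by \eqref{eq-basic}. So for $n\ge\bar\delta^{-4}$, Theorem~\ref{thm-adaptive} yields
\[
\mathbb E\dist(\widetilde\cS^n,\cS_0^*)\le\big(c\sqrt{M_4}+\alpha mb^2M_4\big)\,n^{-1/2},
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm-lower}}
Let $d^*$ be the common degree vector of the elements of $\mathcal O_0$. Choose a unit vector $v$ supported on $\{2,3\}$, with $v_2,v_3>0$ and $v_2/v_3\ne d_2^*/d_3^*$. Put $A=e_1v^\top+ve_1^\top$. If some $S\in\mathcal O_0$ commuted with $A$, Lemma~\ref{lem-star} would give $d_i^*=\gamma v_i$ for $i=2,3$, contrary to the choice of $v$. By compactness,
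\[
a\coloneqq\min_{S\in\mathcal O_0}\|[A,S]\|_F>0 .
\]

Write $S_t=S^\natural+tA$. Choose $t_0\le1$ so that, for $0\le t\le t_0$, the spectrum of $S_t$ lies in the open set where $h^2$ is positive and injective. Then $C^{(t)}$ and $S_t$ have the same eigenspaces, so they commute with the same matrices. For $S\in\mathcal O_0$ and $S'\in\mathcal O_t$, it follows that
\[
ta\le\|[S_t,S]\|_F=\|[S_t,S-S']\|_F\le2(\|S^\natural\|+1)\,\|S-S'\|_F .
\]
Thus $\|S-S'\|_F\ge2ct$, where $c=a/(4\|S^\natural\|+4)$. Let $\mathcal E$ be the event that $\dist(\widehat S,\mathcal O_t)\ge ct$. On its complement, $\dist(\widehat S,\mathcal O_0)\ge ct$.

The map $t\mapsto C^{(t)}$ is smooth and $C^{(0)}$ is positive definite. So the eigenvalues $\xi_i$ of $(C^{(0)})^{-1/2}C^{(t)}(C^{(0)})^{-1/2}$ are $1+O(t)$. After decreasing $t_0$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(\mathbb P_t\,\|\,\mathbb P_0)=\frac n2\sum_{i=1}^m(\xi_i-1-\log\xi_i)\le c'nt^2 .
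\]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy09} states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$ for any probability measures $P,P'$ and any event $\mathcal E$. Applying it with $P=\mathbb P_t$ and $P'=\mathbb P_0$ completes the proof. \qed

\end{document}
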